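\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newcommand{\TV}{D_{\mathrm{TV}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dind}{\Delta_{\mathrm{ind}}}
\newcommand{\Dnor}{\Delta_{\mathrm{nor}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title[Elliptical distributions against independent components]{Sharp bounds on TVD between elliptical distributions and distributions with independent components in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mu$ be a centered elliptical distribution on $\R^n$ with a density and a diagonal scatter matrix $D$. We compare the two approximation errors
\[
\Dnor(\mu)=\inf_{\sigma>0}\TV\big(\mu,N(0,\sigma^2D)\big)
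\quad\text{and}\quad
\Dind(\mu)=\inf_{P_1,\dots,P_n}\TV(\mu,P_1\otimes\dots\otimes P_n),
\]
where $\TV$ is the total variation distance (TVD) and the $P_i$ are arbitrary distributions on $\R$. We prove that for large $n$ the largest possible value of $\Dnor/\Dind-1$ is of exact order $1/\sqrt{n\ln n}$. Thus, uniformly over all density generators, a normal law is asymptotically the best approximation with independent components. No moment, smoothness or monotonicity conditions are imposed, and the errors need not be small. As an application, we find exact asymptotics of the distance from the multivariate Student distribution to the set of all product measures.
\end{abstract}

\maketitle

\section{Introduction}

A high-dimensional distribution is often replaced by a simpler one, and the TVD is the largest error that this replacement causes in the probability of an event. Two common choices of the simpler model are (a) a normal law and (b) a law with independent components, as in mean-field variational inference \cite{BKM}. If the normal law has diagonal covariance, then (a) is a special case of (b). Model (b) has $n$ free marginal distributions, so one might expect it to fit a heavy-tailed target much better.
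\smallskip

Ievlev and Shashkov \cite{IS} bound the TVD between two elliptical laws, in particular between the Student law and a diagonal normal law, and also between two Gamma laws with independent components. Within these classes, see also \cite{DMR} for normal laws, \cite{Pin} for the univariate Student law, and \cite{Kon,AKVZ} for product measures. The diagonal normal law belongs to both classes of \cite{IS}, which suggests the following question. \emph{How much closer to an elliptical law can one get if the normal law is replaced by an arbitrary law with independent components?}
\smallskip

By the Herschel--Maxwell theorem, the two classes have only normal laws in common. The closest quantitative result known to us is due to Christ \cite{Chr}: if $f(x)f(y)$ is close in $L^2$ to a radial function, then $f$ is close to a Gaussian. Meckes and Meckes \cite{MM} recover the Herschel--Maxwell theorem from normal approximation bounds for marginals, and Mahvari and Kramer \cite{MK} study the stability of the related characterization of Bernstein. Stability estimates say that one error is small when the other is. They do not answer our question, because for the Student law of \cite{IS} both errors tend to $1$, and a comparison that loses a constant factor says nothing.
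\smallskip

In this paper we show that the factor lost is only $1+C/\sqrt{n\ln n}$ (Theorem~\ref{upper}), and that this order is attained (Theorem~\ref{lower}). The upper bound holds in a strong form: every product measure can be replaced by a single normal law that does almost as well for all density generators at once. The logarithm matters in applications. For the Student law with a fixed number of degrees of freedom, $1-\Dnor$ is of order $\sqrt{\ln n/n}$, and our bound is precise enough to give $1-\Dind$ with its constant (Theorem~\ref{student}).
\smallskip

The rate comes from a balance of two effects. A product perturbation of size $t$ of the normal law changes the law of the radius only by about $t/\sqrt n$ once the scale is adjusted, and this limits the possible gain. The perturbation also makes the density fluctuate along each sphere, which causes a loss. The loss exceeds the gain unless the target density is about $\sqrt{\ln n}$ standard deviations of these fluctuations away from the normal one. The proof uses the comparison of spheres and normal laws from \cite{DF}, Lindeberg's method with the splitting technique used for the CLT in total variation (see \cite{BC}), an inequality of Kontorovich \cite{Kon}, and a change of measure of Cram\'er type.
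\bigskip

\textbf{Brief organization of the paper.} Section~\ref{sec:main} contains the upper and lower bounds for general elliptical laws. Section~\ref{sec:student} treats the Student distribution. All but the shortest proofs are in the Appendix.
\bigskip

\textbf{Notation.} We always assume $n\ge n_0$, where $n_0$ is a large absolute constant.
\begin{itemize}
\item $c,C$ are positive absolute constants and $\Lambda$ is a factor of the form $(\ln n)^C$. All three may change from one occurrence to the next.
\item $\TV(a,b)=\sup_A|a(A)-b(A)|$. The variation and the positive part of $a-b$ are $|a-b|$ and $(a-b)_+$.
\item $\gamma_\sigma=N(0,\sigma^2)$, $\gamma=\gamma_1$ and $Q=\gamma^{\otimes n}$.
\item A set or function on $\R^n$ is \emph{radial} if it depends only on $|x|$. A law is \emph{spherical} if it has a radial density.
\end{itemize}

\section{Elliptical distributions against distributions with independent components}\label{sec:main}

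Let $\mathcal E(g,D)$ be the law with density $(\det D)^{-1/2}g(x^\top D^{-1}x)$, where $D$ is diagonal and positive definite. The map $x\mapsto D^{-1/2}x$ preserves the TVD and the class of product measures, so it suffices to study spherical laws.

\subsection{Upper bound}

The first lemma is a standard consequence of the density comparison in \cite{DF}.

\begin{lemma}\label{sphere}
Let $\Theta$ be uniform on the sphere of radius $\sqrt n$ in $\R^n$. For all Borel sets $A_i\subset\R$, all $\alpha\in\R^n$ and all $u>0$,
\[
\PP\Big\{\Big|\sum_i\alpha_i\big(\one_{A_i}(\Theta_i)-\gamma(A_i)\big)\Big|>u|\alpha|\Big\}\le Ce^{-u^2/2},
\qquad
\PP\{\max_i|\Theta_i|>u\}\le Cne^{-u^2/2}.
\]
\end{lemma}

\begin{proof}
Let $f_k$ be the $\chi^2_k$ density. Any $k\le\lceil n/2\rceil$ coordinates of $\Theta$ have density $f_{n-k}(n-|x|^2)/f_n(n)$ with respect to $\gamma^{\otimes k}$. By Stirling's formula this is at most $C$. Now apply Hoeffding's inequality to each half of the sum, and a union bound to the maximum.
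\end{proof}

Given $L>0$, a hat over a law on $\R$ denotes conditioning on $[-L,L]$. If this interval has mass zero, the hat denotes the uniform law on it. For $P=P_1\otimes\dots\otimes P_n$ put $\hat P=\bigotimes_i\hat P_i$ and
\[
\delta_i=\TV(P_i,\gamma),\qquad \delta=\Big(\sum_i\delta_i^2\Big)^{1/2},\qquad
w_i=\int(1+x^4)\,d|\hat P_i-\hat\gamma|,\qquad W=\sum_iw_i .
\]
We always take $4\sqrt{\ln n}\le L\le6\sqrt{\ln n}$. Since $\TV(\hat P_i,\hat\gamma)\le2\delta_i/\gamma([-L,L])$, we have
\begin{equation}\label{hat}
\TV(\hat P_i,\hat\gamma)\le4\delta_i,\qquad w_i\le\Lambda\delta_i,\qquad W\le\Lambda\sqrt n\,\delta .
\end{equation}
The next lemma selects the normal law that will replace $P$.

\begin{lemma}\label{scale}
Let $P$ be a product measure with a density, and suppose that $\TV(\mu,P)\le1-1/n$ for some spherical $\mu$. Then, after a dilation of $P$ and for a suitable $L$,
\begin{equation}\label{normalized}
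\delta\le\Lambda\qquad\text{and}\qquad\sum_i\int x^2\,d(\hat P_i-\hat\gamma)=0 .
\end{equation}
\end{lemma}

We next compare two product measures on radial sets. It is essential that every error term vanishes when the two measures coincide, since the distances in Theorem~\ref{upper} may be arbitrarily small.

\begin{lemma}\label{lindeberg}
Let $a=\bigotimes_i a_i$ and $b=\bigotimes_i b_i$ be probability measures on $[-L,L]^n$ such that $\sum_i\big(\TV(a_i,\gamma)^2+\TV(b_i,\gamma)^2\big)\le\Lambda$. Put
\[
d=\Big(\sum_i\TV(a_i,b_i)^2\Big)^{1/2},\quad
m=\Big|\sum_i\int x^2\,d(a_i-b_i)\Big|,\quad
w=\sum_i\int(1+x^4)\,d|a_i-b_i| .
\]
Then, for every radial set $E$:
\begin{enumerate}
\item[(a)] $|a(E)-b(E)|\le\Lambda(m+d)/\sqrt n$;
\item[(b)] if $m=0$, then $|a(E)-b(E)|\le\dfrac{Cw}{n}\Big(b(E)+\dfrac{\Lambda}{\sqrt n}\Big)^{1/2}+\dfrac{\Lambda d}{n}$.
\end{enumerate}
Here $n_0$ and the exponents in the conclusions depend only on the exponent in the hypothesis.
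\end{lemma}

In the following two lemmas, $P$ has a density and satisfies \eqref{normalized}, and $\mu$ is any spherical law. We write
\[
\varepsilon=\TV(\mu,P),\qquad \Delta=\TV(\mu,Q),\qquad \omega=1-\Delta,\qquad \rho=\frac{d\mu}{dQ},\qquad E=\{\rho>1\},
\]
and, with $B=[-L,L]^n$,
\[
\ell=(P-\mu)_+(B\cap E)+(\mu-P)_+(B\setminus E).
\]
The quantity $\ell$ is the loss described in the Introduction. It measures how far $P$ overshoots $\mu$, as seen from $Q$.

\begin{lemma}\label{gain}
We have $\delta\le\Lambda\varepsilon$, $W\le\Lambda\sqrt n\,\varepsilon$, $\Delta\le2\varepsilon$ and
\begin{equation}\label{balance}
\Delta-\varepsilon+\frac\ell2\le\frac{CW}{n}\Big(\omega+\frac\Lambda{\sqrt n}\Big)^{1/2}+\frac{\Lambda\varepsilon}{n}.
\end{equation}
\end{lemma}

If $P$ really is a better approximation than $Q$, the bound on $W$ improves.

\begin{lemma}\label{loss}
If $\Delta>\varepsilon$ and $\omega\ge e^{-\sqrt{\ln n}}$, then $W\le C\varepsilon\ln(2/\omega)\sqrt{n/\ln n}$.
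\end{lemma}

\begin{theorem}\label{upper}
Let $n\ge n_0$, and let $D$ be diagonal and positive definite. For every product probability measure $P$ on $\R^n$ there is $\sigma>0$ such that, for all density generators $g$,
\[
\TV\big(\mathcal E(g,D),N(0,\sigma^2D)\big)\le\Big(1+\frac{C}{\sqrt{n\ln n}}\Big)\TV\big(\mathcal E(g,D),P\big).
\]
\end{theorem}

\begin{proof}
Take $D=I$. Replacing the singular part of each $P_i$ by an absolutely continuous measure of the same mass does not increase the distance to any law with a density. So we may assume that $P$ has a density. If $P$ is at distance more than $1-1/n$ from every spherical law, then any $\sigma$ works. Otherwise, by Lemma~\ref{scale}, we may assume \eqref{normalized}. It remains to show that $\Delta-\varepsilon\le C\varepsilon/\sqrt{n\ln n}$ for every spherical $\mu$ with $\Delta>\varepsilon$.

If $\omega<e^{-\sqrt{\ln n}}$, then Lemma~\ref{gain} gives $\Delta-\varepsilon\le\Lambda e^{-\sqrt{\ln n}/2}\varepsilon/\sqrt n$, which suffices. Otherwise Lemmas~\ref{gain} and~\ref{loss} give
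\[
\Delta-\varepsilon\le\frac{C\varepsilon\sqrt\omega\,\ln(2/\omega)}{\sqrt{n\ln n}}+\frac{\Lambda\varepsilon}n\le\frac{C\varepsilon}{\sqrt{n\ln n}}.\qedhere
\]
\end{proof}

\subsection{Lower bound}

The factor in Theorem~\ref{upper} cannot be improved, even if the normal law may depend on $g$ and have arbitrary mean and covariance.

\begin{theorem}\label{lower}
For $n\ge n_0$ there exist a non-normal spherical law $\mu$ and a law $P$ with i.i.d.\ components such that, for every normal law $N$ on $\R^n$,
\[
\TV(\mu,N)\ge\Big(1+\frac c{\sqrt{n\ln n}}\Big)\TV(\mu,P).
\]
\end{theorem}

\begin{corollary}\label{ratio}
Let $K_n$ be the supremum of $\Dnor(\mu)/\Dind(\mu)$ over all non-normal laws $\mu=\mathcal E(g,D)$ on $\R^n$ with diagonal $D$. Then, for $n\ge n_0$,
\[
1+\frac c{\sqrt{n\ln n}}\le K_n\le1+\frac C{\sqrt{n\ln n}} .
\]
\end{corollary}

\begin{remark}
No such comparison holds for the Kullback--Leibler divergence, in either direction. A Student law with $\nu\le2$ degrees of freedom has infinite divergence from every normal law (compare \cite[Theorem~2]{IS}), but finite divergence from the product of its marginals. Every normal law has infinite divergence from the uniform law on a ball, while the uniform law on an inscribed cube has finite divergence from it.
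\end{remark}

\begin{remark}
For a non-diagonal scatter matrix, Theorem~\ref{upper} covers laws whose components are independent in any coordinate system that makes this matrix diagonal. We make no claim about other coordinate systems. We have not tried to make $C$ and $n_0$ explicit.
\end{remark}

\section{Multivariate Student t-distribution against independent components}\label{sec:student}

Let $t_{n,\nu}$ be the centered Student law on $\R^n$ with $\nu$ degrees of freedom and diagonal scatter matrix. Corollary~\ref{ratio} reduces the optimization over $n$ marginal distributions to an optimization over one scale parameter.

\begin{theorem}\label{student}
Let $n\to\infty$.
\begin{enumerate}
\item[1.] If $\nu>0$ is fixed, then
\[
1-\Dind(t_{n,\nu})\sim\frac{(\nu/2)^{\nu/2}e^{-\nu/2}}{\Gamma(\nu/2)}\sqrt{\frac{8\ln n}{n}} .
\]
\item[2.] If $n/\nu\to\lambda\in(0,\infty)$, then
\[
\Dind(t_{n,\nu})\to\operatorname{erf}\sqrt{\frac{(1+\lambda)\ln(1+\lambda)}{2\lambda}}-\operatorname{erf}\sqrt{\frac{\ln(1+\lambda)}{2\lambda}} .
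\]
\item[3.] If $n/\nu\to0$, then $\Dind(t_{n,\nu})\sim\dfrac{n}{\nu\sqrt{2\pi e}}$.
\end{enumerate}
\end{theorem}

In each regime a normal law attains these asymptotics. In particular, independent Student, Gamma or other marginals cannot improve the leading term.

\section{Appendix}

\subsection{Proof of Lemma~\ref{scale}}
Define $q$ by $\gamma\{|x|>q\}=1/2$. Dilate $P$ and $\mu$ so that $\sum_iP_i\{|x|>q\}=n/2$. Choose sets $A_i$ with $P_i(A_i)-\gamma(A_i)=\delta_i$, and put
\[
S_1(x)=\sum_i\big(\one\{|x_i|>q\}-\tfrac12\big),\qquad
S_2(x)=\sum_i\delta_i\big(\one_{A_i}(x_i)-\gamma(A_i)\big),\qquad u=2\sqrt{\ln n}.
\]
By Hoeffding's inequality, the set $\mathcal A=\{|S_1|\le u\sqrt n,\ S_2\ge\delta^2-u\delta\}$ satisfies $P(\mathcal A)\ge1-3n^{-8}$. Hence $\mu(\mathcal A)\ge1/(2n)$. Since $\mu$ is a mixture of uniform laws on spheres, $\PP\{\sigma\Theta\in\mathcal A\}\ge1/(2n)$ for some $\sigma>0$. By Lemma~\ref{sphere}, with probability at least $1-Cn^{-2}$,
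\[
\big|S_1(\sigma\Theta)-n\big(\gamma_\sigma\{|x|>q\}-\tfrac12\big)\big|\le u\sqrt n,\qquad
S_2(\sigma\Theta)\le\sqrt n\,\delta\,\TV(\gamma_\sigma,\gamma)+u\delta .
\]
This event therefore meets $\{\sigma\Theta\in\mathcal A\}$. The two bounds on $S_1$ give $|\sigma-1|\le Cu/\sqrt n$, so $\TV(\gamma_\sigma,\gamma)\le Cu/\sqrt n$. The two bounds on $S_2$ then give $\delta\le Cu$.

Now take $L=5\sqrt{\ln n}$. By \eqref{hat}, $n^{-1}\sum_i\int x^2d\hat P_i=1+O(\Lambda/\sqrt n)$. The function $s\mapsto\int x^2d\hat\gamma_s$ is continuous and equals $s^2+O(1/n)$ on $[1/2,2]$. Thus it takes the value $n^{-1}\sum_i\int x^2d\hat P_i$ at some $s=1+O(\Lambda/\sqrt n)$. Dilate $P$ by $1/s$ and replace $L$ by $L/s$. This gives the equality in \eqref{normalized} and increases $\delta$ by at most $C\sqrt n\,|s-1|\le\Lambda$. \qed

\subsection{Proof of Lemma~\ref{lindeberg}}
Identify $E$ with a subset of $\R$ through $x\mapsto|x|^2$. For $s\in[0,1]$, let $Y_i$ be independent with laws $a_i^s=(1-s)b_i+sa_i$. Put $S=\sum_jY_j^2$, $S_i=S-Y_i^2$ and $p(s)=\PP\{S\in E\}$. Then $p(0)=b(E)$, $p(1)=a(E)$ and
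\begin{equation}\label{derivative}
p'(s)=\sum_i\int\PP\{S_i+x^2\in E\}\,d(a_i-b_i)(x).
\end{equation}

\emph{Smoothness.} Call $j$ good if $\TV(a_j^s,\gamma)\le1/80$. All but $\Lambda$ indices are good. The $\chi_1^2$ density exceeds $1/10$ on $(0,2]$. Hence, for good $j$, the absolutely continuous part of the law of $Y_j^2$ has density at least $1/20$ on $(0,2]$ outside a set of length at most $1/4$. For distinct good $j,j'$, the law of $Y_j^2+Y_{j'}^2$ therefore dominates $1/800$ times Lebesgue measure on $[1,2]$. Fix a smooth probability density $k$ supported in $[1,2]$ with finite Fisher information. The law of $Y_j^2+Y_{j'}^2$ is then a mixture in which $k$ has weight $c$.

Each $S_i$ contains at least $n/3$ disjoint good pairs. Select their mixture components independently. Except on an event of probability $e^{-cn}$, at least $2\lfloor c'n\rfloor$ pairs select $k$, where $c'>0$ is absolute. Given such a selection, $S_i$ is distributed as $V+V'+Y$, where the three terms are independent and $V,V'$ have density $k^{*\lfloor c'n\rfloor}$. Let $\varrho$ be the logarithmic derivative of this density. The reciprocal of Fisher information is superadditive under convolution \cite{Stam}, so $\E\varrho(V)^2\le C/n$. The first two derivatives in $t$ of $\PP\{V+V'+Y+t\in E\}$ are
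\[
-\E\big[\varrho(V)\one_E(V+V'+Y+t)\big]\quad\text{and}\quad\E\big[\varrho(V)\varrho(V')\one_E(V+V'+Y+t)\big].
\]
To handle the exceptional event, take an independent $Z\sim\gamma$ and set
\[
F_i(t)=\PP\{S_i+n^{-3}Z+t\in E\},\qquad F(t)=\PP\{S+n^{-3}Z+t\in E\}=\E F_i(t+Y_i^2).
\]
The exceptional event contributes at most $Cn^6e^{-cn}$ to $F_i'$ and $F_i''$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{smooth}
|F_i'|\le\frac C{\sqrt n},\qquad|F_i''|\le\frac Cn\sqrt{F_i}+\frac1{n^2},\qquad
\big|F_i(t)-\PP\{S_i+t\in E\}\big|\le\frac C{n^3}.
\end{equation}

\emph{Expansion.} By \eqref{smooth}, on $[0,L^2]$ we have $F_i\le\kappa:=p(s)+CL^2/\sqrt n$, and so $|F_i''|\le C\sqrt\kappa/n$ there. Since $F'(0)=\E F_i'(Y_i^2)$, Taylor's formula gives, for $|x|\le L$,
\[
\big|F_i(x^2)-F_i(0)-F'(0)x^2\big|\le\frac{C\sqrt\kappa}n\big(x^4+x^2\,\E Y_i^2\big).
\]
The coefficient $F'(0)$ does not depend on $i$. Moreover, $\E Y_i^2\le1+L^2\TV(a_i^s,\gamma)$, and $\sum_i\TV(a_i^s,\gamma)\TV(a_i,b_i)\le\Lambda d$. Substituting into \eqref{derivative}, we get
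\[
|p'(s)|\le\frac{Cm}{\sqrt n}+\frac{C\sqrt\kappa\,w}{n}+\frac{\Lambda d}n .
\]
Since $\kappa\le2$ and $w\le\Lambda\sqrt n\,d$, this proves (a). If $m=0$, the same bound and $d\le\Lambda$ show that $p(s)\le b(E)+\Lambda/\sqrt n$ for all $s$. Using this in $\kappa$ proves (b). \qed

\subsection{Proof of Lemma~\ref{gain}}
Let $J=\{x:\#\{j:|x_j|>1\}>0.4n\}$ and $T=B\cup J$. Let $\tau(x)$ be the proportion of the sphere of radius $|x|$ that lies in $T$. Lemma~\ref{sphere} shows that $\tau\ge1-n^{-2}$ everywhere. Indeed, if $|x|^2\le2n$, the proportion outside $B$ is at most $Cne^{-L^2/4}\le Cn^{-3}$. If $|x|^2>2n$, the proportion outside $J$ is at most $Ce^{-cn}$, because $\gamma\{|y|>1/\sqrt2\}>0.47$.

On the other hand, $\gamma\{|y|>1\}<0.32$ and $\sum_i\delta_i\le\Lambda\sqrt n$. Apply Hoeffding's inequality to $P$, and to the coordinates $j\ne i$ in each term of
\begin{equation}\label{telescope}
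P-Q=\sum_iP_1\otimes\dots\otimes P_{i-1}\otimes(P_i-\gamma)\otimes\gamma^{\otimes(n-i)} .
\end{equation}
This gives
\begin{equation}\label{J}
P(J)\le e^{-cn},\qquad|P-Q|(J)\le2\sqrt n\,\delta e^{-cn},\qquad|P-Q|(\R^n)\le2\sqrt n\,\delta .
\end{equation}

The function $\chi=(1-n^{-2})\one_T/\tau$ takes values in $[0,1]$ and has average $1-n^{-2}$ on every centered sphere. Put
\[
f=\chi\one_E+(1-\chi)Q(E),\qquad\beta=\int f\,d(P-Q).
\]
Since $\mu$ and $Q$ are spherical, $\int f\,d(\mu-Q)=(1-n^{-2})\Delta$. Also $0\le f\le1$, with $f\ge1/2$ on $B\cap E$ and $f\le1/2$ on $B\setminus E$. Therefore
\[
\varepsilon-\int f\,d(\mu-P)=\int(1-f)\,d(\mu-P)_++\int f\,d(P-\mu)_+\ge\frac\ell2,
\]
that is,
\begin{equation}\label{test}
(1-n^{-2})\Delta+\ell/2\le\varepsilon+\beta .
\end{equation}

We have $\beta=\int\chi\,(\one_E-Q(E))\,d(P-Q)$ and $|\chi-\one_B|\le n^{-2}+\one_J$. By \eqref{J}, $\beta$ differs by at most $C\delta/n$ from
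\[
\int_B(\one_E-Q(E))\,d(P-Q)=P(B)\big(\hat P(E)-\hat Q(E)\big)+\big(P(B)-Q(B)\big)\big(\hat Q(E)-Q(E)\big).
\]
The last product is also at most $C\delta/n$ in absolute value, because $Q(B)\ge1-n^{-2}$. Note that $Q(E)\le\int\min(\rho,1)\,dQ=\omega$. Lemma~\ref{lindeberg}(b), \eqref{hat} and \eqref{normalized} now give
\begin{equation}\label{beta}
|\beta|\le\frac{CW}n\Big(\omega+\frac\Lambda{\sqrt n}\Big)^{1/2}+\frac{\Lambda\delta}n\le\frac{\Lambda\delta}{\sqrt n}.
\end{equation}
In particular, $\TV(P,Q)\le\varepsilon+\Delta\le3\varepsilon+\Lambda\delta/\sqrt n$.

Kontorovich \cite[Theorem~1]{Kon} proved that the TVD between two product measures is at least $c\min(1,\delta)$, where $\delta$ is the Euclidean norm of the vector of marginal distances. It is stated there for finite spaces, and the general case follows by mapping each coordinate to the indicator of a set attaining its marginal distance. Since $\delta\le\Lambda$, we obtain
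\[
\delta\le\Lambda\min(1,\delta)\le\Lambda\varepsilon+\Lambda\delta/\sqrt n .
\]
For large $n$ the last term can be absorbed, so $\delta\le\Lambda\varepsilon$. The other assertions follow from \eqref{hat}, \eqref{test} and \eqref{beta}. \qed

\subsection{Proof of Lemma~\ref{loss}}
Since $\varepsilon<\Delta\le2\varepsilon$, we have $\varepsilon>0$, and \eqref{balance} gives $\ell\le\Lambda\varepsilon/\sqrt n$. Put
\[
H=300\,\varepsilon\ln(2/\omega)\ge\varepsilon .
\]
The quantities $\Lambda$, $1/\omega$ and $e^H$ are all at most $n^{o(1)}$. Here and below in this proof, $o(1)$ is uniform in $\mu$ and $P$.

\emph{Step 1: a radial set on which $d\hat P/d\hat Q$ is almost bounded on one side.} We have $\omega<1-\varepsilon\le P(T)+\mu(T^c)\le P(B)+2n^{-2}$, so $P(B)\ge\omega/2$. Hence $\theta=P(B)/Q(B)$ lies in $[\omega/2,2]$. Also $|\theta-1|\le2\TV(P,Q)\le6\varepsilon$. Define
\[
G_0=\{|\rho-1|\le8\varepsilon\}\ \text{ if }\varepsilon\le\tfrac1{100},\qquad
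G_0=\{\omega/4\le\rho\le4/\omega\}\ \text{ if }\varepsilon>\tfrac1{100}.
\]
In both cases $|\ln(\rho/\theta)|\le H$ on $G_0$. In both cases also $Q(G_0)\ge\omega/2$. In the first this follows from $\int|\rho-1|\,dQ\le4\varepsilon$, and in the second from $\omega=\int\min(\rho,1)\,dQ\le\omega/4+Q(G_0)+\omega/4$.

Let $G$ be whichever of $G_0\cap E$ and $G_0\setminus E$ has the larger $Q$-measure, and put $s=1$ or $s=-1$ respectively. Then $G$ is radial and $\hat Q(G)\ge\omega/5$. Let $R=d\hat P/d\hat Q$. On $B$ we have $P-\mu=P(B)(R-\rho/\theta)\hat Q$. Consequently,
\begin{equation}\label{onesided}
\int_G\big(s(R-e^{sH})\big)_+\,d\hat Q\le\frac{\ell}{P(B)}\le\varepsilon n^{-1/2+o(1)} .
\end{equation}

\emph{Step 2: a change of measure.} Let $t_0=c_0\sqrt{\ln n/n}$, where $c_0>0$ is a small absolute constant. We must show that $W\le4H/t_0$. Suppose not, and put $t=4H/W<t_0$. Let $\zeta_i$ be the function $(1+x^4)\operatorname{sign}(d\hat P_i/d\hat\gamma-1)$ minus its $\hat\gamma$-mean. On $[-L,L]$,
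\[
|\zeta_i|\le5(1+x^4)\le\Lambda,\qquad\int\zeta_i\,d\hat\gamma=0,\qquad\int\zeta_i^2\,d\hat\gamma\le C,\qquad\int\zeta_i\,d\hat P_i=w_i .
\]
Put $M_i=1+st\zeta_i\in[1/2,3/2]$ and $M(x)=\prod_iM_i(x_i)$. Then
\[
\int M_i^{-1}d\hat\gamma\le1+Ct^2,\qquad\int M_i^5\,d\hat\gamma\le1+Ct^2,\qquad\int M_i^5\,d\hat P_i\le1+Ct^2+Ctw_i .
\]
Choose $c_0$ so that $e^{Cnt_0^2}\le n^{1/10}$. Expanding $\hat P-\hat Q$ as in \eqref{telescope} and using $tW=4H$, we get
\begin{equation}\label{moments}
\int M^{-1}d\hat Q\le n^{1/10},\qquad\int M^5\,d|\hat P-\hat Q|\le CWn^{1/10}e^{CH}\le\varepsilon n^{3/5+o(1)} .
\end{equation}

Let $z=\int M\,d\hat P=\prod_i(1+stw_i)$. Then $s\ln z\ge tW/2=2H\ge H+\varepsilon$, so
\begin{equation}\label{z}
s(z-e^{sH})\ge\frac\varepsilon2\max(z,e^{sH}).
\end{equation}
The measures $a=M\hat P/z$ and $b=M\hat Q$ are product probability measures. Their marginals satisfy
\[
\TV(b_i,\gamma)\le\Lambda/\sqrt n,\qquad a_i-b_i=(\hat P_i-\hat\gamma)+st\zeta_i(\hat P_i-\hat\gamma)-stw_ia_i .
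\]
By \eqref{hat}, \eqref{normalized} and Lemma~\ref{gain}, Lemma~\ref{lindeberg}(a) applies with $d\le\Lambda\varepsilon$ and $m\le\Lambda tW\le\Lambda\varepsilon$. Together with the Cauchy--Schwarz inequality, it gives
\begin{equation}\label{ab}
|a(G)-b(G)|\le\frac{\Lambda\varepsilon}{\sqrt n},\qquad b(G)\ge\frac{\hat Q(G)^2}{\int M^{-1}d\hat Q}\ge n^{-1/10-o(1)} .
\end{equation}

\emph{Step 3: the contradiction.} Consider
\[
I=\int_Gs(R-e^{sH})M\,d\hat Q=s(z-e^{sH})\,b(G)+sz\big(a(G)-b(G)\big).
\]
By \eqref{z} and \eqref{ab},
\[
I\ge\varepsilon\max(z,e^{sH})\Big(\frac{b(G)}2-\frac\Lambda{\sqrt n}\Big)\ge\varepsilon n^{-1/10-o(1)} .
\]
On the other hand, $M\le n^{1/4}+M^5/n$ and $\big(s(R-e^{sH})\big)_+\le|R-1|$. So \eqref{onesided} and \eqref{moments} give
\[
I\le\varepsilon n^{-1/4+o(1)}+\varepsilon n^{-2/5+o(1)} .
\]
These two bounds are incompatible for large $n$. \qed

\subsection{Proof of Theorem~\ref{lower}}
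Let $X\sim Q$ and $U=|X|^2$, with density $f_n$. Choose a superlevel set $(v_1,v_2)$ of the unimodal function $vf_n(v)$ such that $\PP\{v_1<U<v_2\}=1/2$. Let $r=-1$ when $v_1<U<v_2$, and $r=1$ otherwise. Since $(v-n)f_n(v)=-2(vf_n(v))'$, we have $\E r=\E[rU]=0$. By symmetry, $r$ is orthogonal in $L^2(Q)$ to all polynomials of degree at most two.

Since $f_n\le C/\sqrt n$, with probability at least $1/2$ the variable $U$ is at distance at least $c\sqrt n$ from both $v_1$ and $v_2$. Using $\E[X_1^4\mid U]=3U^2/(n(n+2))$, we find
\[
\E[rX_1^4]=\frac{3\,\E[rU^2]}{n(n+2)}=\frac{3\,\E|(U-v_1)(U-v_2)|}{n(n+2)}\ge\frac cn .
\]
Let $h(x)$ be $\min(x^4,n^{1/4})$ minus its $\gamma$-mean, and let $V=n^{-1/2}\sum_ih(X_i)$. The truncation changes the last expectation by $o(1/n)$, so $\E[rV]\ge c/\sqrt n$. Bernstein's inequality gives $\PP\{|V|>y\}\le2\exp(-c\min(y^2,yn^{1/4}))$. Hence $\E(|V|-u)_+\le1/n$ for $u=C\sqrt{\ln n}$, and
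\[
\E|ur-V|=u-\E[rV]+2\,\E(rV-u)_+\le u-c/\sqrt n .
\]

Now fix $n$ and let $t\downarrow0$. The implied constants below may depend on $n$. The probability measures
\[
\mu_t=(1+tur)Q,\qquad P^{(t)}=\big((1+th/\sqrt n)\gamma\big)^{\otimes n}
\]
satisfy $\TV(\mu_t,P^{(t)})\le\frac t2(u-c/\sqrt n)+O(t^2)$, and $\mu_t$ is spherical and not normal.

Let $N$ be a normal law with $\TV(\mu_t,N)\le tu/2$. Then $\TV(N,Q)\le tu$. One-dimensional projections show that the mean and covariance of $N$ are within $O(t)$ of $(0,I)$. The integral $\int r\,dN$ is a smooth function of these parameters. By the orthogonality of $r$, its value and gradient vanish at $(0,I)$. Thus
\[
\TV(\mu_t,N)\ge\frac12\int r\,d(\mu_t-N)=\frac{tu}2-O(t^2).
\]
This lower bound holds trivially for all other normal laws. Since $u/(u-c/\sqrt n)\ge1+c/\sqrt{n\ln n}$, it remains to take $t$ small. \qed

\subsection{Proof of Theorem~\ref{student}}
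By Corollary~\ref{ratio}, $0\le\Dnor-\Dind\le C\Dind/\sqrt{n\ln n}$. So it suffices to prove the three statements for $\Dnor$. The TVD between spherical laws equals the TVD between the laws of their radii. Hence
\[
\Dnor(t_{n,\nu})=\inf_{y\in\R}\TV(\xi+\eta,\xi+y),\qquad\xi=\ln(\chi_n^2/n),\quad\eta=-\ln(\chi_\nu^2/\nu),
\]
with $\xi$ and $\eta$ independent. The density of $\ln(\chi^2_k/k)$ is
\[
q_k(x)=c_k\exp\Big(-\frac k2(e^x-1-x)\Big),\qquad c_k=\frac{(k/2)^{k/2}e^{-k/2}}{\Gamma(k/2)},
\]
and $c_k\sim\sqrt{k/(4\pi)}$ as $k\to\infty$.

1. For fixed $a>0$, the set $\{q_n>a\}$ is an interval with endpoints $\pm(1+o(1))\sqrt{2\ln n/n}$. At these endpoints the concave function $\ln q_n$ has slopes of order $\sqrt{n\ln n}$, so the mass outside the interval is $O(1/\sqrt{n\ln n})$. Therefore
\[
\int\min(a,q_n)\sim a\sqrt{8\ln n/n}.
\]
The density of $\xi+\eta$ is at most $c_\nu$, so $1-\Dnor\le\int\min(c_\nu,q_n)$. This density converges uniformly to $q_\nu(-x)$. For any $a<c_\nu$ it therefore exceeds $a$ on a fixed neighborhood of zero when $n$ is large. Taking $y=0$ and then $a\uparrow c_\nu$ gives the matching lower bound.

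2. By Scheff\'e's lemma, $\sqrt{n/2}\,\xi$ and $\sqrt{n/2}\,\eta$ converge in total variation to $N(0,1)$ and $N(0,\lambda)$. Hence $\Dnor\to\inf_y\TV(N(0,1+\lambda),N(y,1))$. The infimum is attained at $y=0$, where the superlevel sets of the two densities are concentric intervals. These densities cross at $x^2=(1+\lambda)\ln(1+\lambda)/\lambda$, which gives the formula.

3. Put $\lambda=n/\nu$. Let $q$ be the density of $\tilde\xi=\sqrt{n/2}\,\xi$, and let $\varphi$ be the standard normal density. By dominated convergence, $q^{(j)}\to\varphi^{(j)}$ in $L^1$ for $j\le3$. The variable $\tilde\eta=\sqrt{n/2}\,(\eta-\E\eta)$ has variance $\frac n2\psi_1(\nu/2)\sim\lambda$ and fourth cumulant $\frac{n^2}4\psi_3(\nu/2)=O(\lambda^2)$, where $\psi_j$ are the polygamma functions. So $\E|\tilde\eta|^3=O(\lambda^{3/2})$, and by Taylor's formula the density of $\tilde\xi+\tilde\eta$ equals $q+\frac\lambda2\varphi''+o(\lambda)$ in $L^1$.

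Since $\TV(\tilde\xi,\tilde\xi+y)\ge c\min(1,|y|)$, only shifts $y=O(\lambda)$ matter in the infimum. For them, $q(\cdot-y)=q-y\varphi'+o(\lambda)$ in $L^1$. The function $y\mapsto\|\frac\lambda2\varphi''+y\varphi'\|_1$ is even and convex, so it is smallest at zero. Thus
\[
\Dnor=\frac\lambda4\|\varphi''\|_1+o(\lambda)=\frac{\lambda}{\sqrt{2\pi e}}+o(\lambda),
\]
which completes the proof. \qed

\end{document}
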